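# How Much Information Does a Control Function Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A control function is a variable, drawn given the treatment and an instrumental variable (IV), on which the outcome regression conditions. The general control functions of Puli and Ranganath reconstruct the treatment, so for a continuous treatment they carry infinite information. The autoencoder proposed for learning them carries a finite amount. We ask how much is needed. Call a control function *exact* if the second-stage regression returns the true effect for every outcome process. We show that exact control functions exist if and only if positive balancing weights exist, and we give a variational formula for the least information they carry. Requiring independence from the IV leaves this amount unchanged. When the treatment and IV determine the confounder, the amount lies between $I$ and $I+\log(1+I)+1$ nats, where $I$ is the mutual information between treatment and confounder. Under bounded confounding on compact spaces, finitely many categories suffice. For additive treatment processes, and for those monotone in the IV, an exact control function with finite information that is independent of the IV must violate both ignorability and joint independence.

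## 1 Introduction

Instrumental variables let us estimate causal effects when a confounder is hidden. Control function methods do so in two stages. The first builds a variable $\hat z$ from the treatment $t$ and the IV $\epsilon$. The second regresses the outcome on $(t,\hat z)$ and averages over $\hat z$.

Puli and Ranganath [1] allow $\hat z$ to be random. They show that, with a strong IV, two properties make it valid. The treatment must be recoverable from $(\hat z,\epsilon)$, and the IV must be independent of the pair formed by $\hat z$ and the confounder $z$. They learn $\hat z$ with an autoencoder called variational decoupling (VDE). Its objective penalizes the *rate* $I(\hat z;t,\epsilon)$, and its code is categorical.

For a continuous treatment, no code of finite rate can recover the treatment. This raises the question we study: **what is the least rate of a control function that is independent of the IV and gives exactly the right effect?**

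One might expect the answer to be infinite, with a bias that shrinks as the rate grows. For the usual treatment processes this is so under joint independence (Theorems 3 and 5). Without joint independence, confounding can remain within each value of $\hat z$ and cancel in the average, for all outcome processes at once. We find the least rate at which this happens (Theorem 1) and evaluate it to within one nat (Theorem 2). When treatment and IV determine the confounder, it equals $I(t;z)$ up to a logarithmic term. We also construct exact control functions with finitely many categories (Theorem 4).

Section 4 works out three examples. They include the population bias of VDE in a simulation from [1], and a treatment process that has an exact control function but no general control function.

**Related Work.** Imbens and Newey [2] construct control functions when the treatment is monotone in a scalar disturbance. Kasy [3] shows that control functions yielding conditional independence essentially require one-dimensional heterogeneity. These works, like [1], aim for ignorability.

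With observed covariates, the propensity score is the coarsest balancing score [4], and grouping into finitely many strata leaves some bias [5]. D'Amour and Franks [6] show that a summary of covariates can be unbiased without being ignorable, for a given outcome. Clivio, Feller and Holmes [7] express the bias of such a summary through the error it makes in the inverse probability weight. The information bottleneck has been used to compress covariates [8] and to choose strata for causal bounds [9].

The least rate that makes two variables conditionally independent is Wyner's common information [10]. Bounds of the form $I+\log(1+I)+O(1)$ are familiar from channel simulation [11, 12, 13], which is a different problem. Our construction borrows two ideas. One is to use up probability mass in rounds, as in greedy rejection sampling [11]. The other is to use an atomless observation as a source of randomness [14].

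### 1.1 Review of general control functions

All spaces are standard Borel and logarithms are natural. We write $F$ for the true distribution and $h$ for differential entropy. The confounder $z$, the IV $\epsilon$ and the noise $\delta$ are independent, and
$$t=g(z,\epsilon,\delta),\qquad \mathbb E[y\mid z,\epsilon,\delta]=f(t,z).$$
The causal effect is $\tau(t)=\int f(t,z)\,F(dz)$. We use two assumptions.

1. **(C1) Continuous treatment.** $F_t$ has no atoms, and $F_{t,\epsilon}$ has a density $\rho$ with respect to $F_t\otimes F_\epsilon$.
2. **(C2) Strong IV.** $F_{t,z}$ has a strictly positive density $\ell$ with respect to $F_t\otimes F_z$.

C1 holds whenever $t$ has a Lebesgue density given $\epsilon$. In C2, $\ell=p(t\mid z)/p(t)$.

A *control function* is drawn as $\hat z\sim q(\cdot\mid t,\epsilon)$ using fresh randomness. Its *rate* is $R(\hat z)=I(\hat z;t,\epsilon)$. This is the Kullback–Leibler term of VDE at the optimal auxiliary distribution. The control function has *positivity* if the law of $(t,\hat z)$ has a strictly positive density $a(t,\hat z)$ with respect to the product of its marginals. The second stage then returns
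$$\hat\tau(t)=\int \mathbb E[y\mid t,\hat z=u]\,q(du).$$

We call $\hat z$

- *ignorable* if $t\perp z\mid\hat z$;
- *jointly independent* if $\epsilon\perp(z,\hat z,\delta)$;
- *general* if it is jointly independent and $t$ is a function of $(\hat z,\epsilon)$;
- *exact* if it has positivity and $\hat\tau=\tau$ almost everywhere for every bounded $f$.

The meta-identification theorem of [1] says that, with a strong IV, general control functions are ignorable and exact.

## 2 Causal Identification with Finite Information

A *weight* is a function $w(t,\epsilon)>0$ with $\mathbb E[w\mid t]=1$. Every control function with positivity *induces* a weight. Indeed, a change of measure from $q(du)$ to $q(du\mid t)$ gives
$$\hat\tau(t)=\mathbb E[w\,f(t,z)\mid t],\qquad w=\mathbb E[1/a(t,\hat z)\mid t,\epsilon].\tag{1}$$
In the same way $\tau(t)=\mathbb E[f(t,z)/\ell\mid t]$. So $\hat z$ is exact if and only if its weight is *balancing*:
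$$\mathbb E[w\mid t,z]=1/\ell(t,z).\tag{2}$$
Exactness then extends to every $f$ that is nonnegative or $F_t\otimes F_z$-integrable.

For a weight $w$, define
$$C(w)=\inf\Big\{\mathbb E\log\frac1W+I(W;\epsilon\mid t)\ :\ W>0,\ \ \mathbb E[W\mid t,\epsilon]\le w\Big\}.\tag{3}$$
The infimum is over real random variables $W$ drawn given $(t,\epsilon)$. One can think of $W$ as a noisy copy of the weight. Noise lowers the second term and raises the first.

**Theorem 1 (Least rate of a control function).** *Assume C1 and let $w$ be a weight.*

1. *Every control function with positivity that induces $w$ has rate at least $C(w)$.*
2. *For every $\eta>0$ there is a control function with positivity that induces $w$, is independent of the IV, and has rate at most $C(w)+\eta$. Here $C(w)=\infty$ is allowed.*

*Hence, under C1 and C2, an exact control function exists if and only if a balancing weight exists. The infimum of the rates of exact control functions is*
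$$R^*=\inf\{C(w): w\text{ balancing}\},$$
*whether or not they are required to be independent of the IV.*

The proof is in Appendix A.1. The tolerance $\eta$ affects only the rate. Independence and the induced weight hold exactly. The encoder sees one unit at a time and never sees the outcome.

Part 2 applies to every weight, balancing or not. Thus independence from the IV and positivity, both properties of observed variables, put no restriction on which reweighting the second stage performs.

**Why is ignorability unnecessary?** Work modulo 1. Let $z$ be uniform, let $\epsilon$ have a positive nonconstant density, and let $t=z+\epsilon$. The usual control function is the residual $t-\epsilon$. Take the wrong sign instead, $\hat z=t+\epsilon$.

Then $\hat z=z+2\epsilon$ is uniform and independent of $\epsilon$, and it has positivity. It is far from ignorable, since $z=2t-\hat z$. Yet $\mathbb E[y\mid t,\hat z]=f(t,2t-\hat z)$, and averaging over a uniform $\hat z$ gives $\tau(t)$. Each stratum is confounded, and the strata together restore the law of $z$. This example has infinite rate and relies on symmetry. Theorem 1 removes both features.

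### 2.1 Evaluating the least rate

**Theorem 2 (The rate to within one nat).** *Let $w$ be a weight, $L=\log(1/w)$, $D=\mathbb EL$ and $V=\mathbb E\operatorname{Var}(L\mid t)$. Then $C(w)\ge D$. If $D<\infty$ and $G$ is an independent standard Gumbel variable, then*
$$h(L+G\mid t)-2\ \le\ C(w)-D\ \le\ h(L+G\mid t)-1,\tag{4}$$
$$C(w)-D\ \le\ \min\{1+\log(1+D),\ \sqrt V\}.\tag{5}$$
*If moreover $L$ has a conditional density with $h(L\mid t)$ finite, then*
$$C(w)-D\ \ge\ h(L\mid t)-1.\tag{6}$$
*Under C1 and C2, $R^*\ge I(t;z)$. If in addition $z$ is a function of $(t,\epsilon)$, then $R^*=C(1/\ell)$ and*
$$I(t;z)\ \le\ R^*\ \le\ I(t;z)+\log\big(1+I(t;z)\big)+1.\tag{7}$$

See Appendix A.2. The last condition covers the noiseless additive, multiplicative and monotone treatment processes of [1]. For these, the information needed is set by the dependence between treatment and confounder. The bound has no further dependence on dimension or smoothness.

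### 2.2 What ignorability costs

The next result is a converse to the meta-identification theorem.

**Theorem 3 (Ignorable control functions are general).** *Assume C1, C2 and $I(t;z)<\infty$. Let the treatment process be noiseless and of one of the following forms:*

- *$t=z+g(\epsilon)\in\mathbb R^d$, with finite second moments;*
- *$t=g(z,\epsilon)\in\mathbb R$, strictly increasing in $\epsilon\in\mathbb R$, with $z$ in an arbitrary space.*

*For a control function with positivity that is independent of the IV, the following are equivalent: (i) it is general; (ii) it is ignorable; (iii) it is exact and jointly independent. Each implies $R(\hat z)=\infty$.*

See Appendix A.3. For these processes, the conditions of [1] are necessary for ignorability under VDE's independence constraint. Finite-rate control functions from Theorem 1 are therefore never ignorable.

### 2.3 Comparison to existing work

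The bias formula of [7] implies that a function of the covariates is unbiased for every outcome only if it retains the inverse probability weights. For an additive process, these weights determine $z$. No summary of $z$ with finite information can then be exact.

Our control functions avoid this limit because they are random and depend on the treatment even given $z$. Unlike the deconfounding scores of [6], one such control function serves all outcomes.

Theorem 1 also replaces the sufficient conditions of [1, 2] by a necessary and sufficient one. Section 4.3 shows that it is strictly weaker. This is consistent with [3], which concerns conditional independence.

## 3 Building Exact Control Functions

**The construction.** Start with a nearly optimal $W$ in (3) and round it to a grid. For each treatment value, give each grid level a block of codewords. The block size is chosen so that $1/a$ is close to that level. Then rotate all codewords by a distant digit of $t$. This makes the code nearly independent of the IV.

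Trimming a little probability makes the independence exact. What remains is some unused probability and some missing weight. Further rounds supply both, each on a new coordinate of the code, at an arbitrarily small total rate.

**Categorical control functions.** The code just described is an infinite sequence with finite information. Under bounded confounding, a finite alphabet suffices.

**Theorem 4 (Finitely many categories).** *Assume C1. Let $F_t$ and $F_\epsilon$ have full support on compact metric spaces. Let $\rho$ and the weight $w$ be continuous and positive, and put $M=\max(1/w)$.*

*For every integer $K\ge3$ with $K>M$, there is a control function that is uniform on $K$ categories, has positivity, is independent of the IV, and induces $w$.*

*Conversely, a control function with positivity and $K$ categories that induces $w$ has $K\ge\mathbb E\max_\epsilon 1/w(t,\epsilon)$. If it is uniform, then $K\ge M$.*

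See Appendix A.4. As an example, let $t=z+\epsilon$ on a torus of any dimension, with continuous positive densities. The weight $w=p_t(t)/p_\epsilon(\epsilon)$ is balancing, and $p_t\ge\min p_\epsilon$. If $\max p_\epsilon<3\min p_\epsilon$, three categories remove all confounding bias, whatever the density of $z$.

**Keeping the reconstruction.** Assume C1 and C2. Suppose that $t=g(z,\epsilon)$ and that $z$ is a function of $(t,\epsilon)$. Let $\hat z_0$ be a categorical, jointly independent control function, such as a fine quantization of $z$. The model assumptions hold within each of its categories, so we may apply Theorem 1 there to obtain a second code $\hat z_1$.

The pair $(\hat z_0,\hat z_1)$ is exact and independent of the IV. It reconstructs the treatment at least as well as $\hat z_0$. By (7) and concavity, the added rate can be made at most $D+\log(1+D)+1+\eta$, where $D=I(z;t\mid\hat z_0)$.

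### 3.1 Lower bounds on the error in estimated effects

Theorem 3 of [1] bounds the error from above using the residual confounding $I(z;t\mid\hat z)$. Under joint independence, the same quantity gives a lower bound.

**Theorem 5 (Unavoidable bias).** *Assume C2 and $I(t;z)<\infty$. Take the outcome $y=\ell(t,z)$, whose causal effect is $\tau\equiv1$. Every control function with positivity satisfies*
$$\mathbb E\,\hat\tau(t)\ \ge\ \exp\{I(t;z)-R(\hat z)\}.$$
*If $t=g(z,\epsilon)$ and $\hat z$ is jointly independent, then*
$$\mathbb E\,\hat\tau(t)\ \ge\ \exp I(z;t\mid\hat z).$$

See Appendix A.3.

## 4 Examples

These are population calculations. Details are in Appendix B.

### 4.1 Gaussian treatments

Let $z$ and $\epsilon$ be standard normal in $\mathbb R^d$, and let $t=(z+\epsilon)/\sqrt2$. For $d=1$ this is the additive treatment process simulated in [1]. The bounds (4) and (6) meet as $d\to\infty$ and give
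$$R^*=\frac d2\log2+\frac12\log\frac{3\pi d}{4e}+o(1).\tag{8}$$

| Requirement on $\hat z$ | Least rate in nats |
|---|---|
| Ignorable and independent of the IV | $\infty$ |
| Exact and jointly independent | $\infty$ |
| Ignorable | $d\log(1+\sqrt2)\approx0.88\,d$ |
| Exact and independent of the IV | (8), about $0.35\,d$ |

The third row is known. Wyner's common information of $d$ independent Gaussian pairs with correlation $c\ge0$ is $\frac d2\log\frac{1+c}{1-c}$ [15, 16], and here $c=1/\sqrt2$.

For the outcome in Theorem 5, any jointly independent control function with positivity and rate $R$ has
$$\mathbb E\,\hat\tau(t)\ge\big(1+e^{-2R/d}\big)^{d/2}.\tag{9}$$
At rate $R^*+1$, where exactness is possible, joint independence therefore forces an error exponential in $d$.

### 4.2 What variational decoupling estimates

The first simulation in [1] takes $d=1$ and $f(t,z)=t+\alpha t^2z$. Its decoder is additive with a unit-variance Gaussian likelihood, and the rate has coefficient $\kappa$.

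For $0<\kappa<1/2$, every population optimum over unrestricted encoders is jointly independent and has
$$R(\hat z)=\frac12\log\frac1{2\kappa},\qquad \hat\tau(t)-\tau(t)=\frac{2\sqrt2\,\kappa}{1+2\kappa}\,\alpha t^3.\tag{10}$$
At $\kappa=0.1$, the root mean squared bias on $[-1,1]$ is $0.089\,\alpha$. Its average over $\alpha\in\{0.5,1,2\}$ is $0.10$, and [1] reports an error of $0.09\pm0.06$. Our calculation ignores sampling and the limit of 50 categories. Still, the agreement suggests that most of the reported error is population bias.

This optimum spends $0.80$ nats. In the same model, $0.85$ nats suffice for an exact control function that is independent of the IV.

### 4.3 A treatment process with no general control function

Let $t=z+\delta\epsilon$, where $z$ and $\epsilon$ have positive densities on $\mathbb R$. Let the slope $\delta>0$ have a density, with $\mathbb E[1/\delta]<\infty$. No general control function exists for this process. However,
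$$w(t,\epsilon)=\frac{1/p_\epsilon(\epsilon)}{\mathbb E[1/p_\epsilon(\epsilon)\mid t]}\tag{11}$$
is balancing. Weighting by the inverse density of an instrument is the special regressor idea of Lewbel [17].

Theorem 1 turns (11) into an exact control function that is independent of the IV. It is built from the law of $(t,\epsilon)$ alone. Its rate can be made finite when $h(t)$ and $h(\epsilon)$ are finite.

## 5 Discussion and Future

For continuous treatments, control functions with positivity and positive weights produce the same set of estimands. Formula (3) gives the information needed to turn a weight into a control function. Independence from the IV adds nothing to this amount, while joint independence can make it infinite.

**Tradeoffs with regularity.** Our construction takes a balancing weight as input. Finding that weight still requires assumptions on the treatment process, or data on the confounder. The encoder also oscillates rapidly in $t$, which makes the outcome regression hard to learn. We make no finite-sample claims. It is open how much the least rate grows when the encoder must be smooth in the treatment. Theorem 1 also leaves discrete treatments open.

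## Broader Impact

Learned control functions may inform decisions in medicine and policy. Theorem 1 shows that checks of independence and positivity cannot validate them. Equation (10) shows that an information penalty can leave a bias that more data will not remove. Both points should be considered when such estimates are reported.

## References

[1] A. Puli and R. Ranganath. General control functions for causal effect estimation from instrumental variables. *NeurIPS*, 2020. arXiv:1907.03451.

[2] G. Imbens and W. Newey. Identification and estimation of triangular simultaneous equations models without additivity. *Econometrica*, 2009.

[3] M. Kasy. Identification in triangular systems using control functions. *Econometric Theory*, 2011.

[4] P. Rosenbaum and D. Rubin. The central role of the propensity score in observational studies for causal effects. *Biometrika*, 1983.

[5] W. Cochran. The effectiveness of adjustment by subclassification in removing bias in observational studies. *Biometrics*, 1968.

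[6] A. D'Amour and A. Franks. Deconfounding scores: feature representations for causal effect estimation with weak overlap. arXiv:2104.05762, 2021.

[7] O. Clivio, A. Feller and C. Holmes. Towards representation learning for weighting problems in design-based causal inference. *UAI*, 2024. arXiv:2409.16407.

[8] S. Parbhoo, M. Wieser, A. Wieczorek and V. Roth. Cause-effect deep information bottleneck for systematically missing covariates. arXiv:1807.02326, 2018.

[9] M. Deja. Bottleneck strata for bounds on probabilities of causation from combined experimental and observational data. arXiv:2611.37116, 2026.

[10] A. Wyner. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 1975.

[11] P. Harsha, R. Jain, D. McAllester and J. Radhakrishnan. The communication complexity of correlation. *CCC*, 2007.

[12] C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*, 2018.

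[13] D. Goc and G. Flamich. On channel simulation with causal rejection samplers. arXiv:2401.16579, 2024.

[14] A. Dvoretzky, A. Wald and J. Wolfowitz. Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Ann. Math. Statist.*, 1951.

[15] G. Xu, W. Liu and B. Chen. A lossy source coding interpretation of Wyner's common information. *IEEE Trans. Inf. Theory*, 2016.

[16] S. Satpathy and P. Cuff. Gaussian secure source coding and Wyner's common information. *ISIT*, 2015.

[17] A. Lewbel. Endogenous selection or treatment model estimation. *Journal of Econometrics*, 2007.

[18] T. Cover and J. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.

## A Theoretical Details and Proofs

**Notation.** A bar denotes conditional expectation given the treatment:
$$\bar\theta(t)=\int\theta(t,\epsilon)\rho(t,\epsilon)\,dF_\epsilon .$$
We write $\psi(x)=x\log x$, with $\psi(0)=0$. Relations between functions of $(t,\epsilon)$ hold $F$-almost surely.

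### A.1 Proof of Theorem 1

For part 1, put $W=1/a(t,\hat z)$. By (1), $W$ is feasible in (3). The chain rule and data processing give
$$R(\hat z)=I(\hat z;t)+I(\hat z;\epsilon\mid t)\ \ge\ \mathbb E\log(1/W)+I(W;\epsilon\mid t)\ \ge\ C(w).$$
The final assertions follow from parts 1 and 2 together with (2). It remains to prove part 2.

**Lemma 1.** *For each $K\ge2$ there are functions $\sigma_n(t)\in\mathbb Z_K$, each uniform under $F_t$, such that for all $i\in\mathbb Z_K$ and $\phi\in L^1(F_t)$,*
$$\int\phi\,\mathbf 1[\sigma_n=i]\,dF_t\longrightarrow\frac1K\int\phi\,dF_t.$$

*Proof.* An atomless standard probability space is isomorphic to $[0,1]$ with Lebesgue measure. Let $\sigma_n$ be the $n$th digit in base $K$. If $\phi$ depends on finitely many digits, the two sides agree for large $n$. Such functions are dense in $L^1$. ∎

**Partial encoders.** A *partial encoder* is a measurable function $k(u;t,\epsilon)\ge0$, where $u$ ranges over a finite set with uniform law $r$. Its *mass*, *weight* and *cost* are
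$$m_k=\int k\,dr,\qquad w_k=\int_{\bar k>0}\frac{k}{\bar k}\,dr,\qquad c(k)=\mathbb E\!\int\psi(k)\,dr-\mathbb E\psi(m_k).$$
All masses below are at most 1. Note that
$$\bar w_k=r\{\bar k>0\},\qquad c(k)=\mathbb E\big[m_k\,\mathrm{KL}\big((k/m_k)r\,\|\,r\big)\big]\ge0.$$
Call $k$ *flat* if $\mathbb E[k(u;t,\epsilon)\mid\epsilon]$ does not depend on $u$.

On the product of two code spaces, define $(k\oplus k')(u,u')=k(u)+k'(u')$. Masses add and flatness is preserved. Also
$$w_{k\oplus k'}\le w_k+w_{k'},\qquad 1-\bar w_{k\oplus k'}=(1-\bar w_k)(1-\bar w_{k'}).\tag{12}$$
The inequality holds because $k=0$ almost surely where $\bar k=0$, and enlarging a denominator lowers a ratio. The identity holds because $\bar k+\bar k'$ vanishes exactly where both terms vanish.

**Lemma 2 (One round).** *Let $\theta_j(t,\epsilon)\ge0$ be functions and $x_j>0$ constants, for $j\in\mathbb Z$. Put*
$$\theta=\sum_j\theta_j,\qquad\omega=\sum_jx_j\theta_j,\qquad s_j=x_j\bar\theta_j,\qquad\Lambda=\mathbb E\sum_j\theta_j\log\frac{\theta_j}{\theta s_j}.$$
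*Assume $\theta\le1$ and $\bar\omega\le1$. For every $\eta>0$ there is a flat partial encoder $k$ such that*

1. *$w_k\le\omega$ and $m_k\le\theta$, with $m_k<\theta$ wherever $\theta>0$;*
2. *$\mathbb E(\theta-m_k)\le\eta$, $\ \mathbb E(\omega-w_k)\le\eta$ and $c(k)\le\Lambda+\eta$.*

*Proof.* Fix $\lambda\in(0,1)$ and a large $B$.

*Step 1: truncate.* Let $\theta_j^B=\theta_j\mathbf 1[\rho\le B]$. Say that $j$ is *kept* at $t$ if
$$|j|\le B\quad\text{and}\quad\bar\theta_j^B(t)\ge\max\{1/B,\ \lambda\bar\theta_j(t)\}.$$
Put $\theta_j'=\theta_j^B\mathbf 1[j\text{ kept}]$. Every $j$ with $\bar\theta_j(t)>0$ is kept for all large $B$. Hence $\theta_j'\in\{0,\theta_j\}$ and $\theta_j'\uparrow\theta_j$ as $B\to\infty$.

*Step 2: assign blocks.* Kept indices have $s_j\ge B^{-1}\min_{|i|\le B}x_i$. So there is an integer $K$, not depending on $t$, such that
$$s_j':=\lfloor K\lambda^2s_j\rfloor/K\in[\lambda^3s_j,\lambda^2s_j]$$
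for all kept $j$. Since $\sum_js_j=\bar\omega\le1$, we can give the kept indices consecutive disjoint blocks of $\mathbb Z_K$ of sizes $Ks_j'$.

Let $k^0=\theta_j'/s_j'$ on block $j$, and $k^0=0$ off the blocks. Then
$$k^0\le K,\qquad k^0\rho\le KB,\qquad\bar k^0\ge1/B\text{ on the blocks}.\tag{13}$$
With sums over kept indices,
$$m_{k^0}=\sum\theta_j',\qquad w_{k^0}=\sum\frac{s_j'\theta_j'}{\bar\theta_j^B}\le\lambda\omega,\qquad\bar w_{k^0}=\sum s_j'\ge\lambda^3\sum s_j,$$
$$\mathbb E\!\int\psi(k^0)\,dr\le\mathbb E\sum\theta_j'\log\frac{\theta_j}{s_j}+3\log\frac1\lambda.$$
The negative part of $\theta_j\log(\theta_j/s_j)$ is at most $s_j$, and $\sum_js_j\le1$. By monotone convergence for the positive and negative parts, the expectation on the right tends to $\Lambda+\mathbb E\psi(\theta)$ as $B\to\infty$. Also $\mathbb E\psi(m_{k^0})\to\mathbb E\psi(\theta)$.

Choose $\lambda$ close to 1 and then $B$ large. Then $k^0$ satisfies conclusion 2 with $\eta/2$ in place of $\eta$. Fix $\lambda$, $B$ and $K$.

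*Step 3: rotate.* Put $k^n(u;t,\epsilon)=k^0(u-\sigma_n(t);t,\epsilon)$. Mass, weight and cost are unchanged. By Lemma 1,
$$p_n(u,\epsilon):=\mathbb E[k^n(u)\mid\epsilon]=\sum_i\int k^0(u-i;t,\epsilon)\,\rho\,\mathbf 1[\sigma_n=i]\,dF_t\ \longrightarrow\ \mathbb E[m_{k^0}\mid\epsilon].$$
The limit does not depend on $u$. Where it is zero, every $p_n(u,\epsilon)$ is zero.

*Step 4: trim.* Let
$$\phi_n(u,\epsilon)=\frac{\min_{u'}p_n(u',\epsilon)}{p_n(u,\epsilon)},\qquad\text{with }0/0=1.$$
Then $k=\phi_nk^n$ is flat. By Step 3, $\chi_n=\max_u(1-\phi_n)$ tends to zero almost surely, so $\mathbb E\chi_n\to0$. By (13), uniformly in $(u,t)$,
$$0\le\bar k^n-\bar k\le KB\,\mathbb E\chi_n.$$
For large $n$ this is at most $(1-\lambda)/B$. The last part of (13) then gives $\bar k\ge\lambda\bar k^n$. Therefore
$$w_k\le w_{k^0}/\lambda\le\omega,\qquad\bar w_k=\bar w_{k^0}.$$
By bounded convergence, $\mathbb Em_k\to\mathbb Em_{k^0}$ and $c(k)\to c(k^0)$. Take $n$ large.

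Finally, multiply $k$ by a constant slightly below 1. This makes the mass inequality strict. It preserves flatness and weight, and does not raise the cost. ∎

*Proof of Theorem 1, part 2.* Fix $\beta>0$ and put $b_n=2^{1-n}(1-e^{-\beta})$. Let $0<\eta_n\le\beta2^{-n}$ be tolerances, specified below. We construct flat partial encoders $k_1,k_2,\dots$. Write
$$S_n=k_1\oplus\dots\oplus k_n,\qquad\mu_n=1-m_{S_n},\qquad\nu_n=w-w_{S_n}.$$
Thus $\mu_n$ is the unused mass and $\nu_n$ is the missing weight. We maintain
$$\mu_n>0,\qquad\mathbb E\mu_n\le\eta_n,\qquad b_nw\le\nu_n\le w.\tag{14}$$

**First round.** Choose $W$ feasible in (3) with objective at most $C(w)+\beta$. If $C(w)=\infty$, take $W=w$. Set
$$J=\lfloor\beta^{-1}\log W\rfloor,\qquad x_j=e^{\beta(j-1)},\qquad\theta_j=P(J=j\mid t,\epsilon).$$
Then $e^{-2\beta}W\le x_J\le e^{-\beta}W$. In Lemma 2 we have $\theta=1$, $\omega\le e^{-\beta}w$ and
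$$\Lambda=I(J;\epsilon\mid t)+\mathbb E\log(1/x_J)\le C(w)+3\beta.$$
With tolerance $\eta_1$, the lemma gives $k_1$ satisfying (14) and $c(k_1)\le C(w)+4\beta$.

**Later rounds.** Given $S_n$, set
$$J=\lceil\log(2\mu_n/\nu_n)\rceil,\qquad x_j=e^{-j},\qquad\theta_j=\mu_n\mathbf 1[J=j].$$
Now $\theta=\mu_n$ and $\nu_n/6\le\omega\le\nu_n/2$. Lemma 2 with tolerance $\eta_{n+1}$ gives $k_{n+1}$. By (12), $\nu_{n+1}\ge\nu_n/2$, so (14) persists.

**Total cost.** Suppose $C(w)<\infty$, since otherwise no bound is needed. By Jensen's inequality $\mathbb E\log(1/w)\le C(w)$. Since $\mathbb Ew=1$, it follows that $\log w$ is integrable.

In round $n+1$,
$$\Lambda=\mathbb E[\mu_nJ]-\mathbb E\sum_j\psi(\bar\theta_j).$$
Gibbs' inequality against the distribution $2^{-|j|}/3$ on $\mathbb Z$ gives
$$\Lambda\le\mathbb E[\mu_n(2|J|+2)]-\mathbb E\psi(\bar\mu_n).$$
By (14), $|J|\le2+\log(1/\mu_n)+\log(1/b_n)+|\log w|$. Concavity of $-\psi$ now gives
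$$\Lambda\le\mathbb E\big[\mu_n\big(6+2\log(1/b_n)+2|\log w|\big)\big]-3\psi(\mathbb E\mu_n).$$
For fixed $n$, the right side tends to zero with $\mathbb E\mu_n$, uniformly over functions $0\le\mu_n\le1$. Choose $\eta_n$ in advance so that it is at most $\beta2^{-n}$ whenever $\mathbb E\mu_n\le\eta_n$. Then
$$\sum_nc(k_n)\le C(w)+6\beta.$$

**Almost every codeword is used.** We have $\bar\nu_n=r\{\bar S_n=0\}$. By (12), $\bar\nu_{n+1}=\bar\nu_n(1-\bar w_{k_{n+1}})$. Since $\omega\ge\nu_n/6$, Lemma 2 gives
$$\mathbb E\bar\nu_{n+1}\le\mathbb E\bar\nu_n-\tfrac16\mathbb E\bar\nu_n^2+\eta_{n+1}.$$
Thus $\sum_n\mathbb E\bar\nu_n^2<\infty$, and $\bar\nu_n\to0$ almost surely.

**The limit.** Give the product of all code spaces its product law $r$, and put $k(u)=\sum_nk_n(u_n)$. By (14), $\int k\,dr=1$. Draw $\hat z$ from $k(u;t,\epsilon)\,r(du)$.

By flatness, $\hat z$ has law $r$ given $\epsilon$, so $\hat z\perp\epsilon$. Its density given $t$ is $a=\bar k$. This is finite almost everywhere, and it is positive almost everywhere because $\bar\nu_n\to0$. Hence positivity holds.

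By Fatou's lemma, the induced weight satisfies
$$\int\frac{k}{\bar k}\,dr\le\liminf_nw_{S_n}\le w.$$
The two ends have mean 1, so they are equal. Finally, convexity of relative entropy gives
$$R(\hat z)=\mathbb E\,\mathrm{KL}(kr\,\|\,r)\le\sum_nc(k_n)\le C(w)+6\beta.$$
Take $\beta=\eta/6$. ∎

### A.2 Proof of Theorem 2

Jensen's inequality gives $\mathbb E\log(1/W)\ge D$ for every feasible $W$, so $C(w)\ge D$. Assume $D<\infty$. We repeatedly use $h(A)\le-\mathbb E\log\varphi(A)$, valid for any probability density $\varphi$.

Write $G=-\log X$ with $X$ standard exponential. Then $\mathbb EG=\gamma$, Euler's constant, and $h(G)=1+\gamma$.

**Upper bounds.** The choice $W=wX$ is feasible. It has $\mathbb E\log(1/W)=D+\gamma$ and
$$I(W;\epsilon\mid t)=h(L+G\mid t)-1-\gamma.$$
This proves the upper bound in (4).

Next take $\varphi(x)=\exp(-sx-e^{-x})/\Gamma(s)$ with $s=1/(1+D)$. Since $\mathbb Ee^{-L-G}=1$ and $\Gamma(s)\le1/s$,
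$$h(L+G\mid t)\le s(D+\gamma)+1+\log\Gamma(s)\le2+\log(1+D).$$
This gives the first bound in (5).

For the second, take $W=we^{-N}$ with independent $N\sim\mathcal N(s/2,s)$, for any $s>0$. The objective is at most
$$D+\frac s2+\frac12\log\Big(1+\frac Vs\Big)\le D+\frac s2+\frac V{2s}.$$
The infimum over $s$ is $D+\sqrt V$.

**Lower bounds.** Let $W$ be feasible with finite objective, and take $G$ independent of $(W,t,\epsilon)$. Put $N=\log(w/W)$. Then $\mathbb Ee^{-N}\le1$ and $\mathbb E\log(1/W)=D+\mathbb EN$.

Given $W$, the variable $L+G$ is a translate of $G-N$. Data processing therefore gives
$$I(W;\epsilon\mid t)\ge I(W;L+G\mid t)\ge h(L+G\mid t)-h(N-G).$$
Use the logistic density for $\varphi$, and then Jensen's inequality in $e^{-N}$ and in $X$:
$$h(N-G)\le\mathbb EN-\gamma+2\,\mathbb E\log\Big(1+\frac{e^{-N}}X\Big)\le\mathbb EN+\gamma+2\,\mathbb E\log(1+X)\le\mathbb EN+\gamma+2\log2.$$
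Since $\gamma+2\log2<2$, the lower bound in (4) follows.

Without $G$, the same argument gives $I(W;\epsilon\mid t)\ge h(L\mid t)-h(N)$. The Gumbel density gives $h(N)\le\mathbb EN+\mathbb Ee^{-N}\le\mathbb EN+1$. This proves (6).

**Balancing weights.** By (2) and Jensen's inequality, a balancing weight has $D\ge\mathbb E\log\ell=I(t;z)$. So $R^*\ge I(t;z)$.

Suppose $z$ is a function of $(t,\epsilon)$. Then $1/\ell$ is a balancing weight with $D=I(t;z)$. Let $W$ be feasible for any balancing weight, and draw $W'$ afresh from the law of $W$ given $(t,z)$. Then $W'$ has the same law as $W$, it is feasible for $1/\ell$, and
$$I(W';\epsilon\mid t)=I(W;z\mid t)\le I(W;\epsilon\mid t).$$
Hence $R^*=C(1/\ell)$, and (5) gives (7). ∎

### A.3 Proofs of Theorems 5 and 3

*Proof of Theorem 5.* The effect is $\int\ell(t,z)\,F(dz)=1$. By (1) and Jensen's inequality,
$$\mathbb E\hat\tau(t)=\mathbb E[\ell/a]\ge\exp\{I(t;z)-I(t;\hat z)\}.$$
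The first claim follows from $I(t;\hat z)\le R(\hat z)$. If $t=g(z,\epsilon)$, joint independence gives $t\perp\hat z\mid z$. The chain rule then gives $I(t;z)-I(t;\hat z)=I(z;t\mid\hat z)$. ∎

*Proof of Theorem 3.* Assume (i). Given $\hat z$, the treatment is a function of $\epsilon$, which is independent of $z$. So $\hat z$ is ignorable, and with positivity it is exact. This is the argument of [1], and it gives (ii) and (iii). Also $R(\hat z)\ge I(\hat z;t\mid\epsilon)=\infty$, since $(\hat z,\epsilon)$ determines $t$ and the law of $t$ given $\epsilon$ is atomless.

Theorem 5 shows that (iii) implies (ii). It remains to show that (ii) implies (i).

**Additive processes.** Let $m=\mathbb E[z\mid\hat z]$. Ignorability gives $\mathbb E\langle z-m,t\rangle=0$. Each of $z$ and $m$ is independent of $\epsilon$, and they have the same mean. So $\mathbb E\langle z-m,g(\epsilon)\rangle=0$. Subtracting,
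$$0=\mathbb E\langle z-m,z\rangle=\mathbb E|z-m|^2.$$
Thus $z$ is a function of $\hat z$. Reconstruction follows, and so does joint independence, because $\hat z\perp\epsilon$.

**Monotone processes.** Let $H_{\hat z}$ be the distribution function of $t$ given $\hat z$. Fix $v\in\mathbb R$. Monotonicity and ignorability give
$$X:=P(\epsilon\le v\mid z,\hat z)-P(\epsilon\le v)=H_{\hat z}(g(z,v))-P(\epsilon\le v).$$
The two marginal independencies give $\mathbb E[X\mid z]=\mathbb E[X\mid\hat z]=0$.

Let $S=\arctan g(z,v)$, and let $(X',S')$ be a conditionally independent copy of $(X,S)$ given $\hat z$. Then
$$\mathbb E[(X-X')(S-S')]=2\,\mathbb E[XS]=0.$$
Given $\hat z$, $X$ is a nondecreasing function of $S$. So the integrand is nonnegative, and positive when $X\ne X'$. Hence $X=\mathbb E[X\mid\hat z]=0$. Since $v$ was arbitrary, $\epsilon\perp(z,\hat z)$.

Let $H$ be the distribution function of $\epsilon$. We have shown $H_{\hat z}(g(z,v))=H(v)$ almost surely for each $v$. By joint independence and Fubini's theorem, $H_{\hat z}(t)=H(\epsilon)$ almost surely. So $t=H_{\hat z}^{-1}(H(\epsilon))$ almost surely, where $H_{\hat z}^{-1}$ is the quantile function. ∎

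### A.4 Proof of Theorem 4

Note that $M\ge1$. Choose $A\in(M,K)$ so close to $K$ that $b=(K-A)/(K-1)$ satisfies $1/b>\max w$. Put
$$\pi(t,\epsilon)=\frac{w-1/A}{1/b-1/A}.$$
This function is continuous and takes values in $(0,1)$. From $\bar w=1$ we get $\bar\pi=(K-1)b/K=1-A/K$.

With $\sigma=\sigma_n(t)$ from Lemma 1, define for $u\in\mathbb Z_K$
$$q_u^0=(1-\pi)\,\mathbf 1[\sigma=u]+\frac{\pi}{K-1}\,\mathbf 1[\sigma\ne u].$$
Given $t$, category $\sigma$ has probability $A/K$ and each other category has probability $b/K$. Marginally, the categories are uniform. So $a=A$ on category $\sigma$ and $a=b$ elsewhere. The induced weight is $(1-\pi)/A+\pi/b=w$.

We now make the code independent of the IV. Let $\Delta_u(\epsilon)=\mathbb E[q_u^0\mid\epsilon]-1/K$. Then $\sum_u\Delta_u=0$ and $\mathbb E\Delta_u=0$. By Lemma 1, $\Delta_u\to0$ pointwise as $n\to\infty$. These functions are equicontinuous in $\epsilon$, so the convergence is uniform. Set
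$$q_u=q_u^0-\mathbf 1[\sigma\ne u]\,\frac{(K-1)\Delta_u(\epsilon)+\Delta_\sigma(\epsilon)}{(K-2)\,\rho(t,\epsilon)}.$$
For large $n$ this is positive, since $\pi$ and $\rho$ are bounded below. The subtracted term has three properties.

1. It sums to zero over $u\ne\sigma$. So $q$ is an encoder and still gives probability $1-\pi$ to $\sigma$.
2. It has mean zero given $t$. So $a$ is unchanged, and the induced weight is still $w$.
3. Its mean given $\epsilon$ is $\frac{(K-1)^2-1}{K(K-2)}\Delta_u=\Delta_u$. So $\mathbb E[q_u\mid\epsilon]=1/K$.

For the converse, (1) gives $1/w\le\max_ua(t,u)\le\sum_ua(t,u)$. The sum has mean $K$, and it equals $K$ identically when $\hat z$ is uniform. Continuity and full support turn essential suprema into maxima. ∎

## B Details of the Examples

### B.1 Gaussian treatments

Here
$$L=\log\ell=\tfrac d2\log2+\tfrac12\big(|t|^2-|\epsilon|^2\big),$$
so $D=\frac d2\log2$. The choice $W=2^{-d/2}e^{-|t|^2/2}$ is feasible in (3) and depends only on $t$. For $d=1$ it gives $R^*\le(1+\log2)/2<0.85$.

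**Proof of (8).** Write $\epsilon=(t+\xi)/\sqrt2$, where $\xi$ is standard normal and independent of $t$. Given $t$, $L$ is a translate of $-|t+\xi|^2/4$. Thus
$$V=\mathbb E\,(2d+4|t|^2)/16=3d/8.$$
Since $\operatorname{Var}G=\pi^2/6$, (4) and the Gaussian maximum entropy bound give
$$R^*-D\le\tfrac12\log\big(2\pi e\,(3d/8+\pi^2/6)\big)-1.$$

For the lower bound, put $U=(|t+\xi|^2-d-|t|^2)/\sqrt d$. Realize all dimensions on one Gaussian sequence, so that $|t|^2/d\to1$ almost surely. Given $t$, the variable $U$ is a centered and scaled noncentral chi-square. Its characteristic function tends to $e^{-3s^2}$. For $d\ge4$ its modulus is at most
$$(1+4s^2/d)^{-d/4}\le(1+s^2)^{-1}.$$
By Fourier inversion, the conditional densities are at most $1/2$ and converge pointwise to the $\mathcal N(0,6)$ density. Since $-\psi\ge0$ on $[0,1]$, Fatou's lemma gives
$$\liminf_d h(U\mid t)\ge\tfrac12\log(12\pi e).$$
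Now $h(L\mid t)=h(U\mid t)+\frac12\log(d/16)$, and (6) completes the proof.

**Proof of (9).** Data processing gives $h(z\mid\hat z)\ge h(z)-R$. For independent vectors in $\mathbb R^d$ with densities, the entropy power inequality [18] states
$$e^{2h(X+Y)/d}\ge e^{2h(X)/d}+e^{2h(Y)/d}.$$
Apply it to $z$ and $\epsilon$ given $\hat z$, and average using convexity of $x\mapsto\log(1+e^x)$. This gives
$$I(z;t\mid\hat z)=h(z+\epsilon\mid\hat z)-h(\epsilon)\ge\tfrac d2\log\big(1+e^{-2R/d}\big).$$
Theorem 5 gives (9).

### B.2 The optimum of variational decoupling

Let the decoder mean be $b_1(\hat z)+b_2(\epsilon)$. Put $N=t-b_1-b_2$ and $\Delta=\mathbb EN^2$. After optimizing the auxiliary distribution, VDE minimizes $\Delta/2+\kappa R(\hat z)$. As in Gaussian rate–distortion theory [18],
$$R(\hat z)=I(\hat z;\epsilon)+h(t\mid\epsilon)-h(N\mid\hat z,\epsilon)\ge\tfrac12\log\frac1{2\Delta}.$$
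Equality holds if and only if $\hat z,\epsilon,N$ are independent and $N\sim\mathcal N(0,\Delta)$.

The resulting lower bound on the objective has its unique minimum at $\Delta=\kappa$. It is attained by splitting $z/\sqrt2$ into independent Gaussians $\hat z$ and $N$, with variances $1/2-\kappa$ and $\kappa$, independently of $\epsilon$. So every optimum satisfies the equality conditions with $\Delta=\kappa$.

At an optimum, the law of $b_1+N$ given $\epsilon$ does not depend on $\epsilon$. Hence $b_2(\epsilon)-\epsilon/\sqrt2$ is constant, and we absorb the constant into $b_1$. Then $z/\sqrt2=b_1+N$, which gives joint independence and $\mathbb Eb_1=0$. Since $t-b_1=N+\epsilon/\sqrt2$,
$$\mathbb E[z\mid t,\hat z]=\sqrt2\Big(b_1+\frac{\kappa}{\kappa+1/2}\,(t-b_1)\Big).$$
Averaging over $\hat z$ and multiplying by $\alpha t^2$ gives (10).

### B.3 Random slopes

**No general control function.** Suppose $\hat z$ is general, with $t=\Phi(\hat z,\epsilon)$. By joint independence and Fubini's theorem, there are IV values $v\ne v'$ such that, almost surely,

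- the law of $\hat z$ given $(z,\delta)$ is $q(\cdot\mid z+\delta v,v)$;
- $\Phi(\hat z,v')=z+\delta v'$.

Then $z+\delta v'$ is almost surely a function of $z+\delta v$. This is impossible, since the pair has a joint density.

**The weight is balancing.** C1 and C2 hold because $z$ and $\epsilon$ have positive densities. For $t\ne z$, the substitution $s=(t-z)/v$ gives
$$\int p(t\mid z,\epsilon=v)\,dv=\int p_\delta\Big(\frac{t-z}v\Big)\frac{dv}{|v|}=\mathbb E[1/\delta].$$
By Bayes' rule,
$$\mathbb E\Big[\frac1{p_\epsilon(\epsilon)}\Bigm|t,z\Big]=\frac{\mathbb E[1/\delta]}{p(t\mid z)},\qquad\mathbb E\Big[\frac1{p_\epsilon(\epsilon)}\Bigm|t\Big]=\frac{\mathbb E[1/\delta]}{p(t)}.$$
So (11) satisfies (2). For this weight,
$$D=h(t)-h(\epsilon)+\log\mathbb E[1/\delta],$$
and (5) gives $C(w)<\infty$ when the two entropies are finite.
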